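# How many subjects does leave-subject-out model averaging need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the largest subject leverage $h$ must be for leave-subject-out model averaging to be asymptotically optimal. Regressors and working covariances are fixed, the working and true covariances are well conditioned, the errors are built from independent innovations, and the candidates are few relative to the lowest risk. In this setting $h\to0$ suffices for selection, but not for averaging. Let $\rho$ be the sample size divided by the lowest risk. Averaging is optimal if $h\psi(\rho)\to0$, where $\psi(\rho)$ is $\rho^{1/2}$ for model-specific working covariances, $\rho^{1/4}$ for a common one, and of order $\log\log\rho$ if the candidates are also ordered. Each rate is sharp in the worst case: when $h\psi(\rho)$ is merely bounded, averaging can lose to selection by any prescribed factor. A Mallows-type criterion needs only $h\to0$. With a fixed number of subjects, no rule is optimal for all means and error variances.

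*JEL classification:* C51, C52

*Keywords:* Asymptotic optimality; Leave-subject-out cross-validation; Leverage; Longitudinal data; Model averaging

## 1. Introduction

Cross-validation is a standard way of choosing model averaging weights. Hansen and Racine (2012) introduced jackknife model averaging (JMA) and proved its optimality over a finite grid of weights. Zhang et al. (2013) allowed continuous weights. For longitudinal data, Gao et al. (2016) proposed leave-subject-out model averaging (LsoMA), in which every candidate may have its own regressors, tuning parameters and working covariance. Liao et al. (2019) and Yu et al. (2024) extended the approach to vector autoregressions and general losses. For least squares averaging, Zhang (2021) and Peng (2025) relaxed the conditions on the candidate set.

For selection, the design requirement is essentially that no unit be influential. See Li (1987) for independent data, and Xu and Huang (2012) and Hansen (2025) for clustered data. The theory of LsoMA asks for much more. With $n$ subjects, $N$ observations, $S$ candidates, at most $k$ regressors and lowest risk $\xi$, Gao et al. (2016) assume

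$$k=o(n),\qquad NkS/(n\xi)\to0. \tag{1}$$

If $\xi=O(k)$, as when bias and variance are balanced, no number of subjects satisfies (1). It is therefore natural to ask whether averaging really needs more subjects than selection, and how many more. We know of no earlier study of this question. The optimality theorems above give sufficient conditions only.

We find that averaging does need more. Let $h\ge1/n$ be the largest subject leverage, so that $1/h$ is an effective number of subjects, and let $\rho=N/\xi$. Under the regularity conditions of Section 2.3, the requirements are as follows.

| Method and candidates | Requirement |
|---|---|
| LsoMA, model-specific working covariances | $1/h\gg\rho^{1/2}$ |
| LsoMA, common working covariance | $1/h\gg\rho^{1/4}$ |
| LsoMA, common working covariance, ordered (e.g. nested least squares) | $1/h\gg\log\log(16+\rho)$ |
| Leave-subject-out selection | $1/h\to\infty$ |
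| Averaging by the criterion of Section 4 | $1/h\to\infty$ |

None of the first three rates can be improved. The reason is that the leave-out biases of poor candidates can cancel while their full-sample biases do not. The third rate is also sharp for JMA. Hence vanishing leverage does not make JMA optimal over continuous weights, even for nested regressions with independent normal errors.

Section 2 gives the sufficient conditions and Section 3 shows that they are sharp. Section 4 treats the Mallows-type criterion and the case of a fixed number of subjects. Section 5 concludes, and the Appendix contains the proofs.

## 2. Leave-subject-out model averaging under a leverage condition

### 2.1. Model framework

Subject $i$ supplies $Y_i=\mu_i+\varepsilon_i\in\mathbb R^{T_i}$, $i=1,\dots,n$. Stacking gives $Y=\mu+\varepsilon\in\mathbb R^N$, where $\Sigma=\operatorname{Var}(\varepsilon)$ is block diagonal. Candidate $s=1,\dots,S$ estimates $\mu$ by $P_sY$, with

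$$P_s=X_s(X_s'V_s^{-1}X_s+F_s)^{-1}X_s'V_s^{-1}.$$

Here $X_s$ has full column rank, the working covariance $V_s$ is block diagonal and positive definite, and $F_s\succeq0$ is the penalty matrix, tuning parameters included. A model without regressors has $P_s=0$. These matrices and $\mu$ are nonrandom.

For any family $B_1,\dots,B_S$, write $B(w)=\sum_sw_sB_s$. Let $\mathcal W$ be the unit simplex and $A_s=I-P_s$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The loss and risk are

$$L(w)=\|P(w)Y-\mu\|^2,\qquad R(w)=\|A(w)\mu\|^2+\|P(w)\Sigma^{1/2}\|_F^2,$$

with values $L_s$ and $R_s$ at the vertices of $\mathcal W$. Put $\xi=\min_{\mathcal W}R(w)$ and $\rho=N/\xi$.

Let $H$ be the orthogonal projection onto the span $\mathcal X$ of all the regressors, and let $H_{ii}$ be its block for subject $i$. Define

$$h=\max_i\|H_{ii}\|=\max_i\sup_{0\ne x\in\mathcal X}\frac{\|x_i\|^2}{\|x\|^2}. \tag{2}$$

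If all subjects have the same design, then $h=1/n$, however many regressors there are.

### 2.2. Model averaging criterion

Let $\mathcal D(B)$ be the block diagonal part of $B$, with one block per subject. For $h<1$, set

$$D_s=\mathcal D(P_s),\qquad E_s=(I-D_s)^{-1}-I,\qquad Q_s=E_sA_s .$$

By the deletion formula of Xu and Huang (2012), the leave-subject-out residuals of candidate $s$ are $\tilde A_sY$, where $\tilde A_s=(I-D_s)^{-1}A_s=A_s+Q_s$. The matrix $\tilde P_s=I-\tilde A_s=(I-D_s)^{-1}(P_s-D_s)$ has zero diagonal blocks. The LsoMA weight $\hat w$ is any minimizer over $\mathcal W$ of

$$\mathrm{LsoCV}(w)=\|Y-\tilde P(w)Y\|^2 .$$

The selected model $\hat s$ minimizes the same criterion over the vertices.

We distinguish three classes of candidate sets.

* **Class 1.** No restriction is imposed. Put $\psi_1(\rho)=\rho^{1/2}$.
* **Class 2.** $V_s=V$ for all $s$. Put $\psi_2(\rho)=\rho^{1/4}$.
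* **Class 3.** $V_s=V$ for all $s$, and the symmetric matrices $V^{-1/2}P_sV^{1/2}$ commute and increase with $s$ in the semidefinite order. Put $\psi_3(\rho)=\log\log(16+\rho)$.

After whitening, Class 3 consists of ordered smoothers in the sense of Kneip (1994). It includes nested unpenalized models, and a single model fitted along a grid of one tuning parameter.

### 2.3. Asymptotic optimality

Limits are taken as $N\to\infty$, and $K\ge1$ is a constant.

**Condition 1.** $\varepsilon_i=\Gamma_i\eta_i$ for nonrandom square matrices $\Gamma_i$. The $N$ entries $\eta_{it}$ are independent, with mean zero, variance one and fourth moment at most $K$. Moreover $K^{-1}I\preceq\Sigma\preceq KI$.

**Condition 2.** $\|\mu\|^2\le KN$.

**Condition 3.** Every $V_s$ has condition number at most $K$.

**Condition 4.** Either (i) $S^2/\xi\to0$, or (ii) $S/\xi\to0$ and $\mathbb E\exp(\eta_{it}^2/K)\le2$ for all $i,t$.

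Conditions 2 and 3 correspond to Conditions 3 and 7 of Gao et al. (2016). Condition 1 allows unknown, subject-specific covariances. It is stronger than their error assumptions in requiring independent innovations and a lower bound on $\Sigma$. Condition 4(i) is the condition of Zhang (2021) for Mallows averaging. We assume neither $k=o(n)$ nor that the variance part of the risk is negligible.

**Theorem 2.1.** *Suppose that Conditions 1–4 hold.*

*(i) If the candidates belong to Class $j$ and $h\psi_j(\rho)\to0$, then*

$$\frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}\xrightarrow{p}1. \tag{3}$$

*In Class 3, $h\log(2S)\to0$ is also sufficient.*

*(ii) In any class, $h\to0$ implies $L_{\hat s}/\min_sL_s\xrightarrow{p}1$.*

Part (ii) is a version of known selection results and serves as a benchmark. To compare part (i) with Gao et al. (2016), suppose that one candidate is unpenalized and contains all the regressors. Their conditions then give $h=O(k/n)$, so (1) forces $hS\rho\to0$.

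In a panel with $T$ observations per subject and $h\asymp1/n$, our three requirements become

$$n\gg T/\xi,\qquad n\gg(T/\xi)^{1/3},\qquad n\gg\log\log(16+T/\xi).$$

## 3. Sharpness of the leverage conditions

### 3.1. An example with exact cancellation

Let $T_i=T$, identify $\mathbb R^N$ with $\mathbb R^n\otimes\mathbb R^T$, and put $\iota=n^{-1/2}(1,\dots,1)'$. For even $p<n$, define

$$\Omega_{ii'}=\frac2n\sum_{l=1}^{p/2}\cos\frac{2\pi l(i-i')}{n}.$$

Then $\Omega$ is an orthogonal projection of rank $p$, with $\Omega\iota=0$ and $\Omega_{ii}=p/n$. For orthogonal projections $U,W$ on $\mathbb R^T$, the matrix $\iota\iota'\otimes U+\Omega\otimes W$ is therefore an orthogonal projection with diagonal blocks $(U+pW)/n$.

Take $p=2$, $n\ge4$, $\tau=1/(n-2)$ and $a\in(0,1]$. In the plane of the first two coordinates of $\mathbb R^T$, let $u=(1,0)'$, $v=(1,-1)'/\sqrt2$ and

$$G_\pm=\frac1{\sqrt{1+a\tau}}\begin{pmatrix}1&\tau\\ \mp a&\pm1\end{pmatrix}.$$

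Extend $G_\pm$ by the identity on the other coordinates, and set

$$P_\pm=(I\otimes G_\pm)(\iota\iota'\otimes uu'+\Omega\otimes vv')(I\otimes G_\pm^{-1}),\qquad \mu=\nu\,\iota\otimes u .$$

Each $P_\pm$ is a weighted least squares fit with three regressors and working covariance $I\otimes G_\pm G_\pm'$. If $a=\tau$, then $G_\pm$ is orthogonal and both fits are ordinary least squares.

We have $G_\pm^{-1}u=(1+a\tau)^{-1/2}(1,a)'$ and

$$\{I-(uu'+2vv')/n\}(-\tau,1)'=(0,\gamma)',\qquad\gamma=1-(1+\tau)/n .$$

It follows that

$$A_\pm\mu=\frac{\nu a}{1+a\tau}\,\iota\otimes\binom{\tau}{\pm1},\qquad \tilde A_\pm\mu=\frac{\nu a}{\gamma}\,\iota\otimes\binom{0}{\pm1}. \tag{4}$$

With equal weights, the leave-subject-out bias is exactly zero. Yet every average of the two full-sample fits has bias of norm at least $g\|\mu\|$, where $g=a\tau/(1+a\tau)$. For ten subjects, $g=1/9$ if $a=1$ and $g=1/65$ if $a=\tau$. In general $g\asymp n^{-1}$ for fixed $a$ and $g\asymp n^{-2}$ for $a=\tau$, which explains the exponents $1/2$ and $1/4$.

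### 3.2. Failure of asymptotic optimality

For ordered candidates, Theorem 2.1 shows that a counterexample with $h\asymp1/n$ needs exponentially many models. We construct one from the Hilbert matrix, as in Menshov's example for orthogonal series (Kashin and Saakyan, 1989) and in the theory of triangular truncation (Kwapień and Pełczyński, 1970).

**Theorem 3.1.** *Fix $j\in\{1,2,3\}$, $M\ge1$ and a sequence $\rho_n$ with $\liminf_n\psi_j(\rho_n)/n>0$. There are balanced panels with $n\to\infty$ subjects, errors $\varepsilon\sim N(0,I)$ and unpenalized candidates of Class $j$ such that Conditions 1–4 hold, $h=O(1/n)$, $\rho\asymp\rho_n$, candidate $S$ is correctly specified, and*

$$\Pr\{\hat s=S\ \text{ and }\ L(\hat w)\ge M L_S\}\to1. \tag{5}$$

*For $j=1,2$, three candidates suffice. For $j=2,3$, all the fits are ordinary least squares. For $j=1$, the condition numbers of the $V_s$ can be kept below any given bound greater than one.*

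The constant $K$ and the implied constants may depend on $M$, on the sequence $\rho_n$ and on the last bound. Taking $\psi_j(\rho_n)=n$ shows that the condition $h\psi_j(\rho)\to0$ cannot be weakened to $h\to0$ together with $h\psi_j(\rho)=O(1)$.

**Corollary 3.2.** *Consider JMA, that is, $T_i=1$ for all $i$, with nested ordinary least squares candidates under Conditions 1–4. If $h\log\log N\to0$, then (3) holds. For every $M\ge1$, there are such designs with $\varepsilon\sim N(0,I)$ and $h\log\log N=O(1)$ for which (5) holds.*

## 4. Model averaging under vanishing leverage alone

### 4.1. Model averaging criterion

The failure arises because each candidate's residuals are multiplied by a different matrix $(I-D_s)^{-1}$. A criterion based on full-sample residuals avoids this. Let $H^\perp=I-H$ and $\hat e=H^\perp Y$. Let $\hat\Sigma$ be the block diagonal solution of

$$\mathcal D(H^\perp\hat\Sigma H^\perp)=\mathcal D(\hat e\hat e'),$$

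which exists and is unique when $h<1/2$, as shown in the Appendix. Let $\check w$ minimize over $\mathcal W$ the convex quadratic function

$$\mathcal C(w)=\|Y-P(w)Y\|^2+2\operatorname{tr}\{P(w)\hat\Sigma\}.$$

The ingredients are known. The matrix $\hat\Sigma$ is the cluster version (Boot et al., 2022) of the estimator of Hartley et al. (1969). The bound $1/2$ is familiar from the case $T_i=1$ (Cattaneo et al., 2018). Liu and Okui (2013) and Anatolyev (2021) studied heteroscedasticity-robust Mallows criteria. What is added here is optimality without a rate linking $h$ to $\rho$.

### 4.2. Asymptotic optimality

**Theorem 4.1.** *Suppose that Conditions 1, 3 and 4 hold, $\limsup h<1/2$, and $h\|H^\perp\mu\|^2/\xi\to0$. Then $\check w$ satisfies (3), in any class.*

Since $\|H^\perp\mu\|^2\le\xi$, both requirements on $h$ follow from $h\to0$. In particular, $\check w$ is optimal in all the designs of Theorem 3.1. If $\mu\in\mathcal X$, three subjects with a common design are enough. Without information on $H^\perp\mu$, no fixed number of subjects is enough for any method.

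**Theorem 4.2.** *Fix $n\ge2$, let $T_i=T\to\infty$, and take $P_1=0$ and $P_2=\iota\iota'\otimes I_T$, so that $h=1/n$. For any weight rule $w^*=w^*_T(Y)\in\mathcal W$, there are sequences $\mu$ and $\sigma^2\in\{1,2\}$ such that, with $\varepsilon\sim N(0,\sigma^2I)$, Conditions 1–4 hold and, for all large $T$,*

$$\Pr\Big\{L(w^*)\ge\Big(1+\frac1{12n}\Big)\inf_{\mathcal W}L(w)\Big\}\ge\frac13 .$$

## 5. Conclusion

Under Conditions 1–4, the effective number of subjects that LsoMA needs depends on how its candidates are related. A common working covariance lowers the threshold from $\rho^{1/2}$ to $\rho^{1/4}$, and ordering lowers it to $\log\log\rho$. These thresholds are features of the criterion, since the weights of Section 4 avoid all three.

The lower bounds concern the worst case and do not say how often such designs arise in practice. We have not treated estimated working covariances, error covariances with diverging eigenvalues, or the time series version of LsoMA.

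## Appendix

Throughout, $C$ and $c$ are positive constants that do not depend on $N$. For a matrix $B_s$ attached to candidate $s$, write $\bar B_s=V_s^{-1/2}B_sV_s^{1/2}$. Under Condition 3, this operation changes either matrix norm by a factor of at most $\sqrt K$. It commutes with $\mathcal D$.

**Lemma 1.** *(a) Let $\Pi$ be an orthogonal projection with $\|\mathcal D(\Pi)\|\le t$. If $B=\Pi B$, then $\|\mathcal D(B)\|_F^2\le t\|B\|_F^2$.*

*(b) Under Condition 3, the orthogonal projection $\Pi_s$ onto $V_s^{-1/2}\mathcal X$ satisfies $\|\mathcal D(\Pi_s)\|\le Kh$. Moreover $0\preceq\bar P_s\preceq\Pi_s$ and $0\preceq\bar D_s\preceq KhI$.*

*(c) If also $Kh\le1/2$, then $0\preceq\bar E_s\preceq2\bar D_s$, $\|Q_s\|\le Ch$ and $\|Q_s\|_F\le C\sqrt h\,\|P_s\|_F$.*

**Proof.** (a) The $i$th diagonal block of $\Pi B$ is the $i$th block row of $\Pi$, whose norm is at most $\sqrt t$, times the $i$th block column of $B$.

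(b) Apply the variational formula in (2) to $V_s^{-1/2}\mathcal X$. Each ratio changes by a factor of at most $K$. Removing the penalty increases $\bar P_s$ to the projection onto a subspace of $V_s^{-1/2}\mathcal X$, so $\bar P_s\preceq\Pi_s$. Finally, $\mathcal D$ preserves the semidefinite order.

(c) Use $x/(1-x)\le2x$ on $[0,1/2]$, the bound $\|\bar A_s\|\le1$, and parts (a) and (b). ∎

**Lemma 2.** *Assume Condition 1. For nonrandom vectors $b_s$ and matrices $B_s$, let $q(v)=\|b(v)\|^2+\|B(v)\Sigma^{1/2}\|_F^2$, $v\in\mathbb R^S$.*

*(a) The process $Z(v)=b(v)'\varepsilon+\varepsilon'B(v)\varepsilon-\operatorname{tr}\{B(v)\Sigma\}$ satisfies $|Z(v)|\le\zeta\sqrt{q(v)}$ for all $v$, where $\mathbb E\zeta^2\le CS$.*

*(b) If Condition 4 holds and $\max_s\|B_s\|\le C$, then*

$$\sup_{w\in\mathcal W}\frac{\big|\|b(w)-B(w)\varepsilon\|^2-q(w)\big|}{q(w)+\xi}\xrightarrow{p}0 .$$

**Proof.** (a) Independence and bounded fourth moments give $\operatorname{Var}(\eta'B\eta)\le C\|B\|_F^2$ for every $B$. Hence $\mathbb EZ(v)^2\le Cq(v)$. The process $Z$ is linear and vanishes on the null space of $q$. Take a $q$-orthonormal basis $v_1,\dots,v_r$ of a complement of that space, and put $\zeta^2=\sum_lZ(v_l)^2$.

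(b) Suppose that Condition 4(i) holds. The difference in the numerator equals $\sum_sw_sZ_s(w)$, where $Z_s$ is the process in (a) with coefficients $-2B_s'b(v)$ and $B_s'B(v)$. Since $\mathbb E\max_s\zeta_s^2\le CS^2$, the numerator is $O_p(S)\sqrt{q(w)}$ uniformly. The ratio is therefore $O_p(S/\sqrt\xi)$.

Under Condition 4(ii), equip $\mathbb R^S$ with the norm $|v|=\{q(v)/\xi+\|v\|_1^2\}^{1/2}$. Let $Z(u,v)$ be the bilinear form $\langle b(u)-B(u)\varepsilon,\,b(v)-B(v)\varepsilon\rangle$ minus its mean. For $|u|,|v|\le1$, it has the form $b'\eta+\eta'B\eta-\operatorname{tr}B$ with $\|b\|+\|B\|_F\le C\sqrt\xi$ and $\|B\|\le C$. We use the bound $\Pr(|b'\eta|>t)\le2\exp(-ct^2/\|b\|^2)$ and the Hanson–Wright inequality (Rudelson and Vershynin, 2013),

$$\Pr(|\eta'B\eta-\operatorname{tr}B|>t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.$$

They give $\Pr(|Z(u,v)|>\delta\xi)\le4e^{-c\delta^2\xi}$ for $0<\delta<1$. The unit ball has a $1/4$-net of at most $9^S$ points, and the supremum of $|Z|$ over the ball is at most twice its maximum over pairs from the net. Since $S=o(\xi)$, this supremum is $o_p(\xi)$. The claim follows because $\xi|w|^2=q(w)+\xi$ on $\mathcal W$. ∎

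Define the leave-out risk $\tilde R(w)=\mathbb E\|\tilde P(w)Y-\mu\|^2$.

**Lemma 3.** *Under Conditions 1, 3 and 4, $L(w)=R(w)\{1+o_p(1)\}$ uniformly on $\mathcal W$. If also $h\to0$, then, uniformly on $\mathcal W$,*

$$\mathrm{LsoCV}(w)-\|\varepsilon\|^2=\tilde R(w)+o_p(1)\{\tilde R(w)+\xi\}.$$

**Proof.** The first claim is Lemma 2(b) with $b_s=A_s\mu$ and $B_s=P_s$. For the second, the left side equals

$$\|\tilde A(w)\mu-\tilde P(w)\varepsilon\|^2+2\varepsilon'\{\tilde A(w)\mu-\tilde P(w)\varepsilon\}.$$

Lemma 1 gives $\|\tilde P_s\|\le C$, so Lemma 2(b) applies to the first term. Since $\operatorname{tr}\{\tilde P(w)\Sigma\}=0$, Lemma 2(a) bounds the second term by $O_p(\sqrt S)\tilde R(w)^{1/2}$. ∎

For a sequence of vectors $x=(x_1,\dots,x_J)$ and an interval $\mathcal I$ of indices, write $x_{\mathcal I}=\sum_{j\in\mathcal I}x_j$. Define the norm

$$\|x\|_*=\max\Big(\sum_{\mathcal I}\|x_{\mathcal I}\|^2\Big)^{1/2},$$

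where the maximum is over collections of disjoint intervals. If all the inner products $x_j'x_l$ are nonnegative, then $\|x\|_*=\|\sum_jx_j\|$. Put $\ell_J=1+\lceil\log_2J\rceil$. The next lemma uses the dyadic argument of Rademacher and Menshov.

**Lemma 4.** *If $0\preceq B_1\preceq\dots\preceq B_J\preceq\kappa I$, then $\|(B_jx_j)_j\|_*\le\kappa\ell_J\|x\|_*$.*

**Proof.** Append terms with $x_j=0$ and $B_j=B_J$ until the length is $2^{\ell_J-1}$. For a dyadic interval $\mathcal I$ of length at least two, let $\mathcal I^+$ be its right half and put $\Delta_{\mathcal I}=B_{\min\mathcal I^+}-B_{\min\mathcal I}\succeq0$. Descending the dyadic tree to $j$ gives $B_j=B_1+\sum_{\mathcal I:\,j\in\mathcal I^+}\Delta_{\mathcal I}$. Hence

$$\sum_jB_jx_j=B_1\sum_jx_j+\sum_{\mathcal I}\Delta_{\mathcal I}x_{\mathcal I^+}.$$

The intervals of any one length satisfy $\sum\Delta_{\mathcal I}\preceq\kappa I$. For a unit vector $y$, their contribution obeys

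$$\sum y'\Delta_{\mathcal I}x_{\mathcal I^+}\le\Big(\sum y'\Delta_{\mathcal I}y\Big)^{1/2}\Big(\sum x_{\mathcal I^+}'\Delta_{\mathcal I}x_{\mathcal I^+}\Big)^{1/2}\le\kappa\|x\|_* .$$

There are $\ell_J-1$ lengths, so $\|\sum_jB_jx_j\|\le\kappa\ell_J\|x\|_*$. Apply this bound to the restriction of $x$ to each interval of a disjoint collection. The squared norms of these restrictions sum to at most $\|x\|_*^2$. ∎

**Lemma 5.** *Assume Conditions 1–3 and $Kh\le1/2$. In Class $j$, for all $w\in\mathcal W$,*

$$\|Q(w)\mu\|+\|Q(w)\|_F\le C\{h\psi_j(\rho)+\sqrt h\}\sqrt{R(w)} .$$

*In Class 3, $\psi_3(\rho)$ may be replaced by $\log(2S)$.*

**Proof.** *Class 1.* By Lemma 1(c), the left side is at most $Ch\sqrt N$. Also $N\le\rho R(w)$.

In the other classes, rescale $V$ and the penalties so that $I\preceq V\preceq KI$. Put $m=V^{-1/2}\mu$, $r_s=\bar A_sm$ and $\kappa=2Kh$. Then $0\preceq\bar E_s\preceq\kappa I$, and

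$$Q(w)\mu=V^{1/2}\sum_sw_s\bar E_sr_s,\qquad\|r(w)\|^2+\|\bar P(w)\|_F^2\le CR(w).$$

*The Frobenius term in Classes 2 and 3.* Since $0\preceq\bar E(w)\preceq2\mathcal D(\bar P(w))$, Lemma 1 gives $\|\bar E(w)\|_F\le C\sqrt h\|\bar P(w)\|_F$. Let $\mathbf E$ and $\mathbf P$ be the block rows with blocks $\sqrt{w_s}\bar E_s$ and $\sqrt{w_s}\bar P_s$. Then $\bar Q(w)=\bar E(w)-\mathbf E\mathbf P'$, with $\mathbf{EE}'\preceq\kappa\bar E(w)$ and $\mathbf{PP}'\preceq\bar P(w)$. Therefore

$$\|\mathbf{EP}'\|_F^2=\operatorname{tr}(\mathbf E'\mathbf E\,\mathbf P'\mathbf P)\le\|\mathbf{EE}'\|_F\|\mathbf{PP}'\|_F\le\kappa\|\bar E(w)\|_F\|\bar P(w)\|_F .$$

This yields $\|Q(w)\|_F\le C\sqrt{hR(w)}$.

*The bias term in Class 2.* From $\bar A_s^2\preceq\bar A_s$ we get $\|r_s\|^2\le m'r_s$. Thus

$$\Big\|\sum_sw_s\bar E_sr_s\Big\|^2\le\kappa^2\sum_sw_s\|r_s\|^2\le\kappa^2m'r(w)\le Ch^2\sqrt{NR(w)}\le Ch^2\rho^{1/2}R(w).$$

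*The bias term in Class 3.* The $\bar A_s$ commute and decrease, so

$$r_s'r_t\ge\|r_t\|^2\qquad(s\le t). \tag{A.1}$$

In particular, $\|r_s\|$ is nonincreasing. The $\bar E_s$ increase, because the $\bar D_s$ increase and inversion reverses the order. Let $J=\lceil\log_2(2+\|m\|/\sqrt\xi)\rceil$, so that $\ell_J\le C\psi_3(\rho)$. Define the consecutive intervals

$$\mathcal G_l=\{s:2^{-l}\|m\|<\|r_s\|\le2^{1-l}\|m\|\},\qquad l=1,\dots,J,$$

and discard the empty ones. Indices outside these groups have $\|r_s\|\le\sqrt\xi$, so they contribute at most $\kappa\sqrt\xi$.

Put $x_l=\sum_{s\in\mathcal G_l}w_sr_s$. By (A.1), $\|x\|_*\le\|r(w)\|$. Within a group, (A.1) gives $r_s'r_t\ge\|r_s\|\|r_t\|/2$, so $\sum_{s\in\mathcal G_l}w_s\|r_s\|\le\sqrt2\|x_l\|$.

Let $B_l$ and $B_l+\Delta_l$ be the first and last values of $\bar E_s$ on $\mathcal G_l$. Lemma 4 gives $\|\sum_lB_lx_l\|\le\kappa\ell_J\|r(w)\|$. For $s\in\mathcal G_l$ we have $0\preceq\bar E_s-B_l\preceq\Delta_l$, and $\sum_l\Delta_l\preceq\kappa I$. Hence, for a unit vector $y$,

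$$\sum_l\sum_{s\in\mathcal G_l}w_s\,y'(\bar E_s-B_l)r_s\le\sqrt{2\kappa}\sum_l(y'\Delta_ly)^{1/2}\|x_l\|\le\sqrt2\,\kappa\|r(w)\| .$$

Adding the three contributions proves the bound. There are at most $S$ nonempty groups, so $\ell_J$ may be replaced by $\ell_S$. ∎

**Proof of Theorem 2.1.** Since $\xi\le CN$, each hypothesis in (i) implies $h\to0$. As $\tilde P(w)=P(w)-Q(w)$, Minkowski's inequality gives

$$|\tilde R(w)^{1/2}-R(w)^{1/2}|\le\|Q(w)\mu\|+\sqrt K\|Q(w)\|_F .$$

By Lemma 5, $\tilde R(w)/R(w)\to1$ uniformly on $\mathcal W$. Lemma 3 then gives $\mathrm{LsoCV}(w)-\|\varepsilon\|^2=L(w)\{1+o_p(1)\}$ uniformly, which implies (3).

For (ii), Lemma 1(c) gives $\|Q_s\mu\|\le Ch\|A_s\mu\|$ and $\|Q_s\|_F\le C\sqrt h\|P_s\|_F$. The same argument therefore applies on the set of vertices. ∎

**Proof of Theorem 3.1.** *Step 1: the common part.* Fix an even $p$, and let $d\to\infty$ be specified below. Put $k=(p+1)d$ and $T=\lceil\rho_nk/n\rceil$. For large $n$ we have $\rho_n\ge n$, and hence $T\ge d$. Let $\Pi$ project $\mathbb R^T$ onto its first $d$ coordinates. The last candidate is the ordinary least squares fit

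$$P_S=(\iota\iota'+\Omega)\otimes\Pi,$$

of rank $k$. Its range will contain $\mu$ and all the other regressors, so $H=P_S$ and $h=(p+1)/n$. The other candidates will satisfy Condition 3 and

$$\|A(w)\mu\|^2\ge5Mk(1-w_S)^2\quad\text{for all }w\in\mathcal W, \tag{A.2}$$

$$\|\tilde A(w^\circ)\mu\|^2\le k/4\quad\text{for some }w^\circ\in\mathcal W\text{ with }w_S^\circ=0, \tag{A.3}$$

$$\max_{s<S}\operatorname{rank}(P_s)=o(k),\qquad S=o(k),\qquad\|\mu\|^2=O(k\rho_n). \tag{A.4}$$

These properties prove the theorem. By (A.4) and Lemma 1, both $\|P(w)\|_F^2$ and $\|\tilde P(w)\|_F^2$ equal $\{w_S^2+o(1)\}k$ uniformly. With (A.2) and $R_S=k$, this gives $k/2\le\xi\le k$ for large $n$. Thus $\rho\asymp\rho_n$, and Conditions 1–4 hold.

Lemma 3 and (A.3) give $\tilde R(\hat w)\le\{1/4+o_p(1)\}k$, so $\hat w_S\le1/2+o_p(1)$. By (A.2) and Lemma 3,

$$L(\hat w)\ge\{5M/4-o_p(1)\}k,\qquad L_S=\{1+o_p(1)\}k .$$

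Finally $R_s\ge5k$ for $s<S$, so Lemma 3 and Theorem 2.1(ii) give $\Pr(\hat s=S)\to1$.

*Step 2: Classes 1 and 2.* Take $p=2$, $d=n$ and the candidates $P_\pm$ of Section 3.1, with $\nu=\sqrt{5Mk}/g$. Then (4) gives (A.2), and it gives (A.3) with $w^\circ=(1/2,1/2,0)'$.

For Class 1, fix $a$. Then $\|\mu\|^2=O(kn^2)=O(k\rho_n)$. The limiting condition number of $G_\pm G_\pm'$ is finite and tends to one as $a\downarrow0$. For Class 2, take $a=\tau$. Then $V_s=I$ and $\|\mu\|^2=O(kn^4)=O(k\rho_n)$. In both cases (A.4) holds.

*Step 3: the design for Class 3.* We shall choose constants $\alpha\in(0,1/2]$, $\Lambda\ge1$ and $p$, in this order. Put

$$J=2^{\lfloor\Lambda n/p\rfloor},\quad \ell=\ell_J,\quad d=nJ,\quad\beta=\frac p{n-p},\quad\kappa=\frac{2(p+1)}n .$$

Then $\ell/n\to\Lambda/p$, $\beta\ell\to\Lambda$ and $\lim\kappa\ell\le3\Lambda$.

Let $\Theta$ be the $J\times J$ matrix with zero diagonal and $\Theta_{lj}=\alpha/\{\pi(j-l)\}$ for $l\ne j$. Hilbert's inequality states that the matrix with zero diagonal and off-diagonal entries $1/(j-l)$ has norm at most $\pi$ (see Montgomery and Vaughan, 1974). Thus $\|\Theta\|\le\alpha$. With $f_1,f_2,\dots$ the coordinate vectors of $\mathbb R^T$, the vectors

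$$e_j=\sum_{l=1}^J\Theta_{lj}f_l+\sum_{l=1}^J\{(I-\Theta'\Theta)^{1/2}\}_{lj}f_{J+l},\qquad j=1,\dots,J,$$

are orthonormal. Let $U_s$ and $W_s$ project onto the spans of $e_1,\dots,e_{s-1}$ and $f_1,\dots,f_{s-1}$, and let $U=U_{J+1}$. Take $S=J+1$ and

$$P_s=\iota\iota'\otimes U_s+\Omega\otimes W_s,\qquad s=1,\dots,J.$$

These are nested ordinary least squares fits of rank at most $k/n$, and their ranges lie in that of $P_S$.

Let $w^\circ$ have partial sums $w_1^\circ+\dots+w_j^\circ=c_j=2^{j-J}$ for $j\le J$. Define

$$x_s=w_s^\circ\sum_{j=s}^Je_j/c_j,\qquad y=\sum_{s=1}^JW_sx_s .$$

Then $\sum_sx_s=\sum_je_j$, and $\|x\|_*=\sqrt J$ because the $x_s$ have nonnegative inner products. The vector $y$ lies in the span of $f_1,\dots,f_J$, and

$$f_l'y=\sum_{j>l}\Big(1-\frac{c_l}{c_j}\Big)\Theta_{lj}\ge\frac\alpha{2\pi}\sum_{i=1}^{J-l}\frac1i .$$

Using the coordinates $l\le J/2$ and the bound $\|\Theta\|\le\alpha$, we obtain, for large $n$,

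$$\|y\|\ge\alpha\ell\sqrt J/15,\qquad\|Uy\|\le\alpha\|y\| .$$

Now put

$$b=-\beta(I-U)y,\qquad\nu=\frac{\sqrt{5Mk}}{\|b\|},\qquad\mu=\nu\,\iota\otimes\Big(b+\sum_je_j/c_j\Big),$$

and note that

$$\|b\|\ge\beta\|y\|/2\ge\alpha\beta\ell\sqrt J/30 . \tag{A.5}$$

For $s\le J$ we have $A_s\mu=\nu\,\iota\otimes(b+\sum_{j\ge s}e_j/c_j)$. Since $b$ is orthogonal to every $e_j$, (A.2) follows.

*Step 4: the leave-out bias in Class 3.* Let $\Phi_s=\{I-(U_s+pW_s)/n\}^{-1}$. For large $n$, the matrices $\Phi_s-I$ increase with $s$ and lie between $0$ and $\kappa I$. Since $(I-pW_s/n)^{-1}=I+\beta W_s$, the resolvent identity gives

$$\Phi_s=I+\beta W_s+n^{-1}\Phi_sU_s(I+\beta W_s). \tag{A.6}$$

We have $\tilde A(w^\circ)\mu=\nu\,\iota\otimes z$ with $z=\sum_s\Phi_s(w_s^\circ b+x_s)$. By (A.6) and $b+\beta y=\beta Uy$,

$$z=\sum_sw_s^\circ(\Phi_s-I)b+\beta Uy+\sum_je_j+\frac1n\sum_s\Phi_sU_s(I+\beta W_s)x_s. \tag{A.7}$$

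Apply Lemma 4 successively to the families $W_s$, $U_s$ and $\Phi_s-I$. This bounds the norm of the last term by $(\ell/n)(1+\kappa\ell)(1+\beta\ell)\sqrt J$. The first three terms have norms at most $\kappa\|b\|$, $2\alpha\|b\|$ and $\sqrt J$. By (A.5),

$$\limsup_n\frac{\|z\|}{\|b\|}\le2\alpha+\frac{30}{\alpha\Lambda}\Big\{1+\frac{\Lambda(1+3\Lambda)(1+\Lambda)}p\Big\}.$$

Choose $\alpha$ small, then $\Lambda$ large, then $p$ large, so that the right side is below $(20M)^{-1/2}$. This gives (A.3).

Increase $p$ if necessary so that $\Lambda/p<\liminf_n\psi_3(\rho_n)/n$. Since $\log\log4^J\le\Lambda n/p+1$, we have $4^J\le16+\rho_n$ for large $n$. Also $\|b\|\to\infty$ by (A.5). Hence

$$\|\mu\|^2\le5Mk(1+4^J/\|b\|^2)=O(k\rho_n),$$

which completes (A.4). ∎

**Proof of Corollary 3.2.** Sufficiency follows from Theorem 2.1, because $\rho\le N$ eventually.

For the second claim, use the design of Step 3 with $\psi_3(\rho_n)=n$, and treat each of the $N$ observations as a subject. Here $n$ is only a design parameter. Since $N\asymp\rho_nnJ$ and $4^J\le16+\rho_n$, we have $\log\log N\sim n$.

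The matrices $\Pi$ and $W_s$ are diagonal. Hence $h$ is still $(p+1)/n$, and $D_s=I_n\otimes(U_s^{\mathrm d}+pW_s)/n$ for $s\le J$, where $U_s^{\mathrm d}$ is the diagonal part of $U_s$. Replace $U_s$ by $U_s^{\mathrm d}$ in the definition of $\Phi_s$, in (A.6) and in the last term of (A.7). The bounds there use only that this family increases and lies between $0$ and $I$, which remains true. The rest of the proof is unchanged. ∎

**Proof of Theorem 4.1.** On block diagonal matrices $G$, define $\mathcal T(G)=\mathcal D(H^\perp GH^\perp)$. This map commutes with transposition and is self-adjoint for the trace inner product. Moreover,

$$\langle G,\mathcal T(G)\rangle=\|H^\perp GH^\perp\|_F^2\ge\|G\|_F^2-\|HG\|_F^2-\|GH\|_F^2\ge(1-2h)\|G\|_F^2 .$$

So $\mathcal T$ is invertible for $h<1/2$, and $\|G\|_F\le\|\mathcal T(G)\|_F/(1-2h)$.

We also need a spectral bound. With $M_i=I-H_{ii}$,

$$M_i^{-1}\mathcal T(G)_{ii}M_i^{-1}=G_{ii}+M_i^{-1}\Big(\sum_{l\ne i}H_{il}G_{ll}H_{li}\Big)M_i^{-1}.$$

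Since $\sum_{l\ne i}H_{il}H_{li}=H_{ii}M_i$, the last term has norm at most $\|G\|h/(1-h)$. Hence $\|G\|\le\|\mathcal T(G)\|/\{(1-h)(1-2h)\}$.

Put $B_s=H^\perp\mathcal T^{-1}(D_s)H^\perp$. Self-adjointness gives $\operatorname{tr}(P_s\hat\Sigma)=Y'B_sY$, and by construction $\mathcal D(B_s-P_s)=0$. The two bounds above, Lemma 1(a) and (b), and $P(w)=HP(w)$ give

$$\|B(w)\|\le Ch,\qquad\|B(w)\|_F\le C\|P(w)\|_F .$$

Expanding the criterion yields

$$\mathcal C(w)-\|\varepsilon\|^2=L(w)+2\mu'B(w)\mu+2Z(w),$$

$$Z(w)=\{A(w)\mu+B(w)\mu+B(w)'\mu\}'\varepsilon+\varepsilon'\{B(w)-P(w)\}\varepsilon .$$

Since $H^\perp A(w)=H^\perp$, we have $\|H^\perp\mu\|^2\le\xi$. Because $B(w)=H^\perp B(w)H^\perp$, it follows that

$$|\mu'B(w)\mu|\le Ch\|H^\perp\mu\|^2=o(\xi),\qquad\|B(w)\mu\|+\|B(w)'\mu\|\le C\sqrt\xi .$$

The quadratic part of $Z(w)$ has mean zero, because $\Sigma$ is block diagonal. Lemma 2(a) therefore gives $|Z(w)|\le O_p(\sqrt S)\sqrt{R(w)}$ uniformly. By the first part of Lemma 3, $\mathcal C(w)-\|\varepsilon\|^2=L(w)\{1+o_p(1)\}$ uniformly on $\mathcal W$. ∎

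**Proof of Theorem 4.2.** Here $H=P_2$. For $t\in\{0,1\}$, draw $\mu\sim N(0,H+tI)$ and $\varepsilon\sim N(0,(2-t)I)$ independently. In both cases $Y\sim N(0,H+2I)$. By the law of large numbers, uniformly in $w_2\in[0,1]$,

$$\frac{L(w)}T\xrightarrow{p}(1-w_2)^2(1+t)+w_2^2(2-t)+t(n-1)=3\Big(w_2-\frac{1+t}3\Big)^2+\frac23+t(n-1).$$

For each $T$, choose $t=0$ if $\Pr(w_2^*\ge1/2)\ge1/2$, and $t=1$ otherwise. Then $|w_2^*-(1+t)/3|\ge1/6$ with probability at least $1/2$. On that event the limiting excess loss is at least $1/12$, while the limiting minimum is at most $n-1/3$. The event in the theorem thus has probability at least $1/2-o(1)$.

With probability tending to one, $\|\mu\|^2\le3N$ and $\|H\mu\|^2\ge T/2$. For large $T$, some fixed $\mu$ with these two properties therefore gives the event probability at least $1/3$. For this $\mu$,

$$R(w)\ge T\{(1-w_2)^2/2+w_2^2\}\ge T/3,$$

so Conditions 1–4 hold. ∎
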